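# Meta Inverse Constrained Reinforcement Learning with Perfect Priors: The Price of One Unknown Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many demonstrations a new task needs when the meta-priors over rewards and costs are perfect. The learner knows the dynamics, the reward and the cost. The expert is the unique, exactly optimal policy for an unknown budget. We study acyclic environments with $S$ states, at most two actions per state, and at most $K$ random transitions per trajectory, where $1\le K\le S$. With $n\ge\Gamma$ demonstrations, the minimax excess negative log-likelihood is $\Theta(\Gamma/n)$, where
$$\Gamma=\log^2S+K\log(1+S/K).$$
Thus one unknown number can be as expensive as an unknown tabular policy. For deterministic transitions and a fixed discount factor, the rate is instead $O(\log n/n)$, whatever $S$ is. Assuming one-way functions secure against polynomial-size circuits, efficient learners can need $S^{1-\xi}$ demonstrations when $K\le S^{\xi}$, for any fixed $\xi\in(0,1)$.

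## 1 Introduction

Inverse constrained reinforcement learning (ICRL) explains demonstrations by a reward function and a constraint. Meta ICRL (M-ICRL) (Liu & Zhu, 2024) learns priors over rewards and costs from related tasks, so that a new task can be learned from few demonstrations. Suppose the new expert's state-action distribution is within distance $\rho$ of those of the training experts. Theorem 3 of Liu & Zhu (2024) then bounds the excess negative log-likelihood by $\epsilon+O(\rho)$ for $\epsilon$-optimal priors.

This bound does not decrease with the number of demonstrations, and one expects that good priors should allow much more. We test this in the most favorable case. An M-ICRL task consists of a reward, a cost and a budget. We let all tasks share the first two and give them to the learner. Only one real number remains unknown, so a parameter count suggests an error of order $1/n$. We show that this is wrong for exactly optimal experts, and we determine the correct order.

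**Related works**. Behavior cloning has rates proportional to $S/n$ for tabular deterministic experts (Rajaraman et al., 2020) and to $\log|\Pi|/n$ for a finite policy class $\Pi$ (Foster et al., 2024). The tabular lower bounds let the reward change with the expert. Schlaginhaufen & Kamgarpour (2026) prove parametric $1/n$ rates for entropy-regularized inverse reinforcement learning with bounded linear rewards, after a curvature-dependent burn-in. Tran et al. (2026) exploit low rank across soft-optimal experts. The closest setting to ours is that of Sheebaelhamd et al. (2026), who prove lower bounds for offline imitation of Pareto-optimal experts with two objectives. Their goal is a nearly Pareto-optimal policy, which needs no demonstrations when the model is known.

Our constructions draw on parametric optimization. Parametric shortest paths can have $S^{\Theta(\log S)}$ breakpoints (Gusfield, 1980; Carstensen, 1983), and Etessami et al. (2008) transferred the lower bound to Pareto curves of Markov decision processes. Parametric linear programs can have exponentially many breakpoints (Murty, 1980). Such counts do not by themselves give learning lower bounds, as Theorem 3 below shows. We also borrow folding and bit extraction from the theory of rectifier networks (Montúfar et al., 2014; Telgarsky, 2016; Bartlett et al., 2019), circuit simulation from Papadimitriou & Tsitsiklis (1987), and the hiding of a key in rare examples from Decatur et al. (1999). We are not aware of earlier sample lower bounds that grow with $S$ when the budget is the only unknown.

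**Contribution statement**. We prove three results for acyclic two-action environments with unique, exactly optimal experts. First, we determine the minimax rate $\Gamma/n$, up to universal constants, for all $1\le K\le S$ and $n\ge\Gamma$. The lower bound localizes to $\min\{\rho,\Gamma/n\}$. Hence no meta-learner improves on the order $\rho$ before it has about $\Gamma/\rho$ demonstrations. Second, for a fixed discount factor, a single random transition raises the demonstrations needed for constant accuracy from $O(1)$ to $\Theta(\log^2S)$. Third, under the cryptographic assumption above, efficient adaptation can need nearly $S$ demonstrations even when $\Gamma$ is far smaller.

## 2 Problem Formulation

We first define one task and its loss, and then the adaptation problem.

### 2.1 Single task: one budget

An environment is a finite tuple $(\mathcal S,\mathcal A,\gamma,P_0,P,r,c)$ with $\gamma\in(0,1)$ and $r,c\in[0,1]$. Each state has one or two actions. A terminal state $\bot$ has one action, which stays at $\bot$ with zero reward and cost. The transition graph has no other cycle.

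A pair $(s,a)$ is *random* if $P(\cdot|s,a)$ is not a point mass. The class $\mathcal M(S,K)$ contains the environments with at most $S$ states and at most $K$ random pairs on any path. The draw of the initial state is not counted.

Write $J_r(\pi)$ and $J_c(\pi)$ for the expected discounted reward and cost. The occupancy measure is $\mu^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s,a_t=a)$. The expert for budget $b$ solves
$$\max_\pi J_r(\pi)\quad\text{s.t.}\quad J_c(\pi)\le b.$$
We call $b$ *regular* if this problem has a unique optimal occupancy measure, and we write $\pi_b$ for the corresponding stationary policy. All tasks below have regular budgets, so no hardness comes from unknown tie-breaking.

For a possibly history-dependent policy $\hat\pi$, the M-ICRL loss is $L_b(\hat\pi)=-E^{\pi_b}\sum_t\gamma^t\log\hat\pi(a_t|h_t)$, where $h_t=(s_0,a_0,\dots,s_t)$. Let $\pi_{\omega;\theta}$ be the soft Bellman policy for the reward $\theta r$ and the cost $\omega c$. The excess loss is
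$$\mathcal E_b(\hat\pi)\triangleq L_b(\hat\pi)-\inf_{\theta,\omega\in\mathbb R}L_b(\pi_{\omega;\theta})=E^{\pi_b}\sum_t\gamma^t\,\mathrm{KL}\big(\pi_b(\cdot|s_t)\,\|\,\hat\pi(\cdot|h_t)\big).\tag{1}$$
The equality is proved in Appendix A.1. It says that a linear model with two scalar parameters fits each expert arbitrarily well. The parameters are unrestricted here, and Proposition 2 treats bounded ones.

### 2.2 Multiple tasks: perfect priors

Tasks share the environment and differ in $b$. Following Liu & Zhu (2024), their distance is $d(\mu^{\pi_b},\mu^{\pi_{b'}})=\|\mu^{\pi_b}-\mu^{\pi_{b'}}\|_1$.

A learner receives the environment, the distribution of budgets, and $n$ independent trajectories of the new expert. It may output any policy. Such a learner can simulate independent training tasks by itself. Our lower bounds therefore hold for any number of training tasks, any parameterization and any adaptation rule.

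## 3 The Proposed Construction

For a multiplier $\nu\in\mathbb R$, let $V_\nu$ and $Q_\nu$ be the unregularized optimal value functions for $r-\nu c$. We want the optimal actions at many states to vary independently as $\nu$ moves.

**Definition 1.** A *questionnaire* of size $N$ is an environment with rewards below 1, together with states $q_1,\dots,q_N$ and a finite set $\mathcal N\subset(0,1)$, such that:

- no transition enters any $q_j$;
- both actions at $q_j$ lead to $\bot$ with probability at least $1-1/N$;
- for every $\nu\in\mathcal N$, the function $Q_\nu(q_j,\cdot)$ has a unique maximizer $y_j(\nu)\in\{0,1\}$.

It is *complete* if $y:\mathcal N\to\{0,1\}^N$ is a bijection.

### 3.1 Challenges of encoding many actions in one budget

(i) Each $V_\nu(s)$ is convex in $\nu$, whereas an optimal action must switch back and forth many times.

(ii) A trajectory through the states that produce these switches may reveal $\nu$.

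(iii) When $K=1$, random transitions cannot be used repeatedly to combine value functions.

### 3.2 Main idea to solve the challenges

**Solution to challenge (i)**. An action depends on a *difference* of convex functions, and this difference can oscillate. For a set $U\ni\bot$ closed under transitions, let $\mathcal L(U)$ be the linear span of the functions $1$, $\nu$ and $\nu\mapsto V_\nu(u)$ for $u\in U$. Write $f_+=\max\{f,0\}$.

**Lemma 1.** *Let $f\in\mathcal L(U)$ and $\delta\in(0,1]$. One can add a state $s$ such that $Q_\nu(s,1)-Q_\nu(s,0)=\sigma f(\nu)$ for some $\sigma>0$. Both of its actions lead into $U$, and to $\bot$ with probability at least $1-\delta$. Moreover, $f_+\in\mathcal L(U\cup\{s\})$.*

Thus one state simulates one rectifier. A layer of $2^k-1$ rectifiers extracts $k$ digits of $\nu$.

**Solution to challenge (ii)**. An exactly optimal expert responds to consequences that occur with probability $1/N$. A small sample rarely contains those consequences.

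**Solution to challenge (iii)**. Deterministic graphs compute sums by series composition and maxima by parallel composition. We use these operations to hash the optimal paths of Carstensen's graph onto $\Omega(\log^2S)$ independent bits.

**Lemma 2.** *There is a universal $c_0>0$ such that, for all $S\ge2$, $1\le K\le S$ and $\gamma\in(0,1)$, the class $\mathcal M(S,K)$ contains a complete questionnaire of size $N\ge c_0\Gamma$.*

## 4 Theoretical Analysis

We treat the number of demonstrations first and computation second. All proofs are in the appendix.

### 4.1 Generalization analysis

**Theorem 1** (Lower bound). *There is a universal $c_1>0$ with the following property. Let $S\ge2$, $1\le K\le S$, $\gamma\in(0,1)$, $n\ge1$ and $\rho\in(0,1]$. Some environment in $\mathcal M(S,K)$ has a finite set of regular budgets whose tasks have pairwise distances at most $\rho$. For $b$ uniform on this set, every learner satisfies*
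$$E[\mathcal E_b(\hat\pi)]\ge c_1\min\Big\{\rho,\frac\Gamma n\Big\},\qquad E[d(\mu^{\hat\pi},\mu^{\pi_b})]\ge c_1(1-\gamma)\min\Big\{\rho,\frac\Gamma n\Big\}.$$

To match this bound, we count the possible experts.

**Lemma 3.** *Consider an environment in $\mathcal M(S,K)$. Let $M$ be the number of affine pieces of $\nu\mapsto\max_\pi[J_r(\pi)-\nu J_c(\pi)]$ on $\mathbb R$.*

*(i) If $S\ge2$ and $K\ge1$, then $\log M=O(\Gamma)$, with a universal constant.*

*(ii) For regular $b$, the expert randomizes in at most one visited state. There is $\nu^*\in\mathbb R$ such that, at every visited state, the actions it uses are exactly the maximizers of $Q_{\nu^*}$.*

*(iii) Over all regular $b$, the support of $\mu^{\pi_b}$ takes at most $2M$ values.*

**Theorem 2** (Upper bounds). *Consider an environment in $\mathcal M(S,K)$ with $S\ge2$ and $K\ge1$. Each bound below is attained by a learner, uniformly over regular budgets.*

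*(i) With the environment known, $E[\mathcal E_b(\hat\pi)]\le C\Gamma/n$ for a universal $C$.*

*(ii) With no knowledge of the dynamics, reward or cost, $E[\mathcal E_b(\hat\pi)]\le S/(n+1)$.*

*(iii) With no demonstrations, but given $\rho\in(0,1]$ and an expert within distance $\rho$ of the new one, $\mathcal E_b(\hat\pi)\le\frac{2\rho}{1-\gamma}\big(1+\log\frac2\rho\big)$.*

Theorems 1 and 2 give the minimax rate $\Theta(\Gamma/n)$ for $n\ge\Gamma$. For fixed $\gamma$, they give the local rate $\min\{\rho,\Gamma/n\}$ up to a logarithm in the first term. When $K$ is proportional to $S$, perfect priors save only a constant factor over behavior cloning in the worst case.

The condition $K\ge1$ cannot be dropped from Theorem 1.

**Theorem 3** (Deterministic transitions). *For every environment in $\mathcal M(S,0)$, some learner satisfies, for all regular $b$,*
$$E[\mathcal E_b(\hat\pi)]\le\frac{2+2\log(2n+2)}{(1-\gamma)n}.$$

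Deterministic environments can have $S^{\Omega(\log S)}$ distinct deterministic experts, yet this bound does not involve $S$.

### 4.2 Computational analysis

We now allow unlimited computation during meta-training, but require adaptation to be efficient. The adaptation rule is a randomized circuit, which may depend arbitrarily on the environment and the training tasks. It reads the demonstrations and must at least output the action probabilities at the initial states.

**Assumption 1.** *There are one-way functions secure against polynomial-size circuits.*

**Theorem 4.** *Suppose Assumption 1 holds. Fix a rational $\gamma\in(0,1)$, $\xi\in(0,1)$ and $k_0\ge1$. For infinitely many $S$, and all $n\ge1$ and $\rho\in(0,1]$, there is an environment in $\mathcal M(S,\lfloor S^\xi\rfloor)$ whose transitions, rewards and costs have $\mathrm{poly}(S)$ bits. It has a distribution of regular budgets, with pairwise task distances at most $\rho$, on which every adaptation circuit of size at most $S^{k_0}$ satisfies*
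$$E[\mathcal E_b(\hat\pi)]\ge\frac1{30}\min\Big\{\rho,\frac{S^{1-\xi}}n\Big\}.$$

On the same environments, Theorem 2(i) achieves $O(S^\xi\log S/n)$ without a limit on computation.

## 5 Example

### 5.1 A chain with one obstacle

The linear dependence on $S$ needs neither rare transitions nor a complicated constraint. The following chain of choice states and averaging states resembles the graphs of Melekopoglou & Condon (1994).

The states are $u_0,\dots,u_N$ and $v_1,\dots,v_N$, together with $v_0=\bot$. The initial state is uniform on $u_1,\dots,u_N$. In the table, $k\ge1$ and all remaining probability goes to $\bot$.

| State and action | Reward | Cost | Next state |
|---|---|---|---|
| $u_0$ | $1/2$ | $1$ | $\bot$ |
| $u_k$, action 1 | $0$ | $0$ | $u_{k-1}$ with probability $1/2$ |
| $u_k$, action 0 | $0$ | $0$ | $v_{k-1}$ with probability $1/2$ |
| $v_k$ | $\frac12(\gamma/8)^k$ | $0$ | $u_{k-1}$ and $v_{k-1}$ with probability $1/4$ each |

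The constraint only limits the discounted probability of hitting the obstacle $u_0$.

**Proposition 1.** *Each of the $2^N$ deterministic policies of this chain is the expert for a regular budget. If $b$ is uniform on these budgets, every learner has $E[\mathcal E_b(\hat\pi)]\ge(1-2n/N)\log2$.*

### 5.2 Bounded models

The experts above respond to exponentially small differences in value, so fitting them requires large parameters. Liu & Zhu (2024) assume bounded models. The next result shows how such a bound enters. Let $\mathcal E_b^B$ be the excess loss with the infimum in (1) restricted to $|\theta|,|\omega|\le B$.

**Proposition 2.** *In every environment, some learner has $E[\mathcal E^B_b(\hat\pi)]\le\frac{2+2\log(2Bn+2)}{(1-\gamma)n}$. Conversely, fix $\gamma$, let $B$ be large, and take the chain with $N=\lfloor\log B/(2\log(16/\gamma))\rfloor$ and the budgets of Proposition 1. Every learner has $E[\mathcal E^B_b(\hat\pi)]\ge1/3$ when $n\le N/4$.*

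For fixed $\gamma$, competing with the bounded model to a small constant accuracy therefore takes $\Theta(\log B)$ demonstrations in the worst case.

## 6 Conclusion and Future Works

Perfect priors over rewards and costs do not guarantee few-shot imitation of an exactly optimal expert. In acyclic two-action environments with $K\ge1$ random transitions, the remaining budget has statistical complexity $\Theta(\log^2S+K\log(1+S/K))$.

Our lower bounds concern the likelihood and the task distance. They do not apply to the cumulative reward and cost. Those can be matched within $O(1/((1-\gamma)\sqrt n))$ in expectation by projecting the empirical returns onto the convex set of attainable pairs. Sharp rates for several constraints, and for randomly perturbed dynamics, are left open.

## A Appendix

### A.1 Preliminaries

**Proof of (1)**. The soft Bellman equation gives
$$\log\pi_{\omega;\theta}(a|s)=\theta r(s,a)-\omega c(s,a)+\gamma E[V^{\rm soft}(s')|s,a]-V^{\rm soft}(s).$$
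Telescoping under $\pi_b$ yields
$$L_b(\pi_{\omega;\theta})=\max_\pi\big\{H(\pi)+\theta[J_r(\pi)-J_r(\pi_b)]-\omega[J_c(\pi)-J_c(\pi_b)]\big\},$$
where $H$ is the discounted causal entropy. It is continuous and concave on the compact polytope of occupancy measures. By the minimax theorem, the infimum over $(\theta,\omega)$ is the largest entropy among occupancy measures with the expert's reward and cost. By regularity there is only one such measure. So the infimum is $H(\pi_b)$, which proves (1).

**Laplace's rule**. Suppose $k$ of $n$ demonstrations visit a two-action state $s$, and $k_a$ of them take action $a$. Put $\hat p_a=(k_a+1)/(k+2)$ and $p=\pi_b(\cdot|s)$.

A binomial variable $X$ with parameters $(k,t)$ satisfies $E[1/(X+1)]\le1/((k+1)t)$. Hence, given $k$,
$$E\,\mathrm{KL}(p\|\hat p)\le\sum_ap_a^2\,E[1/\hat p_a]-1\le\frac1{k+1}.$$
Applying the binomial inequality again, now to $k$, gives
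$$\Pr{}^{\pi_b}(\text{visit }s)\cdot E\,\mathrm{KL}(p\|\hat p)\le\frac1{n+1}.\tag{2}$$

**Progressive mixture** (Yang & Barron, 1999). Take $k$ samples from a law $R$, and candidates $R_1,\dots,R_J$ with a uniform prior. Let $\bar R$ be the average of the Bayes predictive laws after $0,\dots,k$ samples. Then
$$E\,\mathrm{KL}(R\|\bar R)\le\min_j\mathrm{KL}(R\|R_j)+\frac{\log J}{k+1}.\tag{3}$$
Indeed, by the chain rule, the $k+1$ expected predictive divergences sum to $\mathrm{KL}(R^{\otimes(k+1)}\|J^{-1}\sum_jR_j^{\otimes(k+1)})$. Keep one term of this mixture and use convexity.

**The tent map**. Let $\tau(x)=2|x|-1$ and $x_k(\nu)=\tau^k(1-2\nu)$. The map $\tau$ sends each half of $[-1,1]$ affinely onto $[-1,1]$. Induction gives three facts.

- For $j\le k$, the kinks of $\tau^j$ on $[-1,1]$ lie among the points $-1+2i/2^k$, $0<i<2^k$.
- At the $2^N$ points $\nu=(2i+1)/2^{N+1}\in(0,1)$, the signs of $(x_0,\dots,x_{N-1})$ take each pattern exactly once.
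- At those points, $|x_k|\ge2^{-N}$ for all $k<N$.

### A.2 Proof of Lemma 1

Write $f=\alpha-\beta\nu+\sum_{u\ne\bot}\lambda_uV_\nu(u)$ and $\|f\|=|\alpha|+|\beta|+\sum_u|\lambda_u|$. Set $1/\sigma=\lceil(1+\|f\|)/(\gamma\delta)\rceil$.

Action 1 has reward $\sigma\alpha_+$ and cost $\sigma\beta_+$, and moves to $u$ with probability $\sigma(\lambda_u)_+/\gamma$. Action 0 is defined in the same way from $-\alpha$, $-\beta$ and $-\lambda_u$. The remaining probability, which is at least $1-\delta$, goes to $\bot$.

Rewards and costs lie in $[0,1)$, and $Q_\nu(s,1)-Q_\nu(s,0)=\sigma f(\nu)$. Finally, $Q_\nu(s,0)\in\mathcal L(U)$ and
$$f_+=\big(V_\nu(s)-Q_\nu(s,0)\big)/\sigma.\tag{4}$$
∎

### A.3 Proof of Lemma 2

It suffices to obtain each term of $\Gamma$ separately and keep the larger questionnaire. For bounded $S$, one question with $f=1-2\nu$ suffices, so assume $S$ is large.

**The term $K\log(1+S/K)$.** For $K=1$ this term is dominated by $\log^2S$, so let $K\ge2$. Put
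$$h=\min\{K-1,\lfloor S/4\rfloor\},\qquad k=\lfloor\log_2(S/h)\rfloor-1\ge1.$$
Build $h$ layers by Lemma 1. Layer $\ell$ computes the $2^k-1$ functions $(x_{(\ell-1)k}+1-2i/2^k)_+$, $0<i<2^k$, and leads only to earlier layers and $\bot$. By the first tent-map fact, the span then contains functions equal on $[0,1]$ to $x_j$, for all $j\le\ell k$.

Add $N=hk$ question states by Lemma 1, with $f=x_{j-1}$ and $\delta=1/N$. By the second tent-map fact, the questionnaire is complete. It has at most $h(2^k-1)+hk+1\le h2^{k+1}\le S$ states. Every path has at most $h+1\le K$ random pairs. Finally, $h\ge K/8$ and
$$k\ge\tfrac13\log_2(S/h)\ge\tfrac16\log_2(1+S/K).$$

**The term $\log^2S$.** A *path function* is the maximum weight of a source–sink path in a directed acyclic graph whose edge weights $w_e(\nu)$ are affine. We use the following theorem (Carstensen, 1983; Mulmuley & Shah, 2001; see also Gajjar & Radhakrishnan, 2019).

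*For all large $v$, some graph with at most $v$ vertices has a path function with $M\ge2^{\Omega(\log^2v)}$ affine pieces.*

Delete the vertices that lie on no source–sink path, and let $E\le v^2$ be the number of edges. After an affine change of parameter, we can choose points $\nu_1,\dots,\nu_M\in(0,1)$, one in the interior of each piece.

*Step 1: distinct bit strings.* Let $F_u$ be the path function from the vertex $u$. The slack of an edge $e=(u,u')$ is $\Delta_e=F_u-w_e-F_{u'}\ge0$. Let $\eta$ be the smallest positive slack at the chosen points, and put
$$\chi_e=(1-\Delta_e/\eta)_+.$$
At each $\nu_i$, this is the indicator that $e$ has zero slack.

The strings $\chi(\nu_i)\in\{0,1\}^E$ are distinct. Otherwise one path would be optimal at interior points of two different pieces, and its affine weight would coincide with both pieces.

*Step 2: hashing.* Let $N=\lfloor\frac13\log_2M\rfloor\le E$. Draw a uniformly random affine map $g:\mathbb F_2^E\to\mathbb F_2^N$. The images of the $M$ strings are uniform and pairwise independent. By Chebyshev's inequality, a given target is missed with probability at most $2^N/M$. Since $4^N<M$, some $g$ misses no target. Fix it, and let $\mathcal N$ contain one preimage $\nu_i$ of each target.

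For integers $0\le t\le E$,
$$t\bmod2=t+2\sum_{i=1}^{E-1}(-1)^i(t-i)_+.$$
Substituting sums of the $\chi_e$ for $t$, we obtain functions $f_j$ with $f_j(\nu_i)=g_j(\chi(\nu_i))-\frac12$.

*Step 3: returning to graphs.* Say that $f$ has size $z$ if $f=F^1-F^0$ for path functions with at most $z$ edges in total, allowing parallel edges. Series composition adds path functions, and parallel composition takes their maximum. Hence sizes add under linear combinations. Also $f_+=\max\{F^1,F^0\}-F^0$ has size at most $2z$. It follows that $\chi_e$ has size $O(E)$, and $f_j=F_j^1-F_j^0$ has size $O(E^3)$.

*Step 4: the environment.* Use zero-weight edges to make all out-degrees at most two in these $2N$ graphs. Subdivide edges so that every vertex has a fixed depth and all source–sink paths have one common length $T$. The total size remains $v^{O(1)}$.

Turn vertices into states and edges into deterministic actions, and identify the sinks with $\bot$. An edge leaving depth $t$ with weight $\alpha-\beta\nu$ receives reward $\frac12+\sigma\gamma^{-t}\alpha$ and cost $\frac12+\sigma\gamma^{-t}\beta$. Here $\sigma>0$ is small enough to keep both in $(0,1)$. The source of $F^a_j$ then has value
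$$\frac{1-\nu}2\sum_{t<T}\gamma^t+\sigma F_j^a(\nu).$$

Action $a$ at $q_j$ has zero reward and cost. It moves to that source with probability $1/N$, and to $\bot$ otherwise. Thus $Q_\nu(q_j,1)-Q_\nu(q_j,0)=\gamma\sigma f_j(\nu)/N$, and the questionnaire is complete. Only the question states have random transitions. Taking $v$ to be a small fixed power of $S$ gives $N=\Omega(\log^2S)$. ∎

### A.4 Proof of Theorem 1

The first three steps apply to any questionnaire.

*Removing ties.* Process the two-action states from $\bot$ backwards. At each one, raise the reward of action 1 by a tiny amount, avoiding the at most $|\mathcal N|$ values that produce a tie for some $\nu\in\mathcal N$. Later changes do not affect states already processed. Small enough changes preserve the strict preferences at the questions. Now each $\nu\in\mathcal N$ has a unique optimal policy $\pi^\nu$.

*From multipliers to budgets.* Put $p=\min\{\rho/2,N/(4n)\}$. Let $P_0$ give mass $p/N$ to each $q_j$ and mass $1-p$ to $\bot$. Set $b_\nu=J_c(\pi^\nu)$. If $J_c(\pi)\le b_\nu$, then
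$$J_r(\pi)\le J_r(\pi)-\nu J_c(\pi)+\nu b_\nu\le J_r(\pi^\nu),$$
and equality forces $\mu^\pi=\mu^{\pi^\nu}$. Hence $b_\nu$ is regular, with expert $\pi^\nu$. All occupancy measures share mass $1-p$ at $\bot$, so all task distances are at most $2p\le\rho$.

*What the demonstrations reveal.* For each demonstration starting at a question, toss an independent coin with heads probability $1/N$. By Definition 1, we can generate its first transition so that tails always sends it to $\bot$.

Let $G_j$ be the event that no demonstration starts at $q_j$ and all coins show tails. This event is independent of $\nu$, and
$$\Pr(G_j^c)\le np/N+np/N\le1/2.$$
On $G_j$, the demonstrations are determined by their initial states and by $(y_i(\nu))_{i\ne j}$.

*The loss.* Take the complete questionnaire of Lemma 2, with $\nu$ uniform on $\mathcal N$. Given $G_j$ and the demonstrations, $y_j$ is a fair bit. Therefore
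$$E[-\log\hat\pi(y_j|q_j)\mid G_j]\ge\log2,\qquad E[1-\hat\pi(y_j|q_j)\mid G_j]=\tfrac12.$$
The term $t=0$ of (1) gives $E[\mathcal E_b]\ge\frac p2\log2$.

The state $q_j$ contributes $2(1-\gamma)\frac pN(1-\hat\pi(y_j|q_j))$ to the distance, so $E[d]\ge(1-\gamma)p/2$. Both claims follow from $p\ge\frac14\min\{\rho,N/n\}$ and $N\ge c_0\Gamma$. ∎

### A.5 Proof of Lemma 3

**(i)** For nonterminal $s,s'$, let $D_{s,s',t}(\nu)$ be the best discounted return of a $t$-step path from $s$ to $s'$ that uses no random pair, when such a path exists. For $t_1=\lceil t/2\rceil$,
$$D_{s,s',t}=\max_u\big[D_{s,u,t_1}+\gamma^{t_1}D_{u,s',t-t_1}\big].$$
A sum or maximum of convex piecewise affine functions has at most as many pieces as its arguments have together. Hence $D_{s,s',t}$ has at most $2(2S)^{\lceil\log_2t\rceil}$ pieces for $t\ge1$. This is Gusfield's halving argument. There are at most $S^3$ such functions, so all of them are affine on each cell of a partition of $\mathbb R$ into $e^{O(\log^2S)}$ intervals.

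The *level* of a nonterminal state is the largest number of random pairs on a path from it. Let level $k$ contain $S_k$ states. An action at level $k$ either moves deterministically within that level, or *exits*: all its successors have lower level or are $\bot$. For $s$ at level $k$, therefore,
$$V_\nu(s)=\max_{s',t,a}\big[D_{s,s',t}(\nu)+\gamma^tQ_\nu(s',a)\big],$$
where $s'$ has level $k$, $0\le t<S_k$, and $a$ exits.

Consider a cell on which all the functions $D$ and all lower-level values are affine. There, $V_\nu(s)$ is a maximum of at most $2S_k^2$ affine functions. Splitting the cell into at most $1+S_k(2S_k^2-1)\le(1+S_k)^4$ intervals makes all level-$k$ values affine. Induction over the levels and concavity of the logarithm give
$$\log M\le O(\log^2S)+4(K+1)\log\Big(1+\frac S{K+1}\Big)=O(\Gamma).$$

**(ii)** The first claim is classical (Altman, 1999). Suppose two visited states randomize. Then the support of $\mu^{\pi_b}$ has at least two more elements than there are visited states. So some nonzero perturbation on this support preserves the flow equations and the cost. Small multiples of either sign are feasible, and one sign does not lower the reward. This contradicts regularity.

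For the second claim, consider the polygon of attainable pairs $(J_c,J_r)$. The expert's pair $z$ lies on its upper boundary. Let $F$ be the vertex or edge of that boundary whose relative interior contains $z$. Choose $\nu^*$ so that $J_r-\nu^*J_c$ is maximized exactly on $F$.

Let $\mu'$ be any maximizing occupancy measure, with pair $z'\in F$. Then $z=tz'+(1-t)z''$ for some $t\in(0,1)$ and $z''\in F$. If $\mu''$ attains $z''$, regularity gives $\mu^{\pi_b}=t\mu'+(1-t)\mu''$. So the expert's support is the union of the supports of all maximizers.

The maximizers are exactly the occupancy measures supported on $Q_{\nu^*}$-optimal actions. The policy that is uniform over these actions is a maximizer, and it visits every state that the expert visits. This proves the claim.

**(iii)** The support depends only on $F$. The upper boundary has $M$ vertices and $M-1$ edges. ∎

### A.6 Proof of Theorem 2

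**(i)** Form one candidate policy for each support in Lemma 3(iii). It follows the support, and at the single randomizing state, if there is one, it uses Laplace's rule on the first $\lfloor n/2\rfloor$ demonstrations.

No nonterminal state is visited twice. So by (2), the candidate with the true support has expected trajectory divergence at most $2/n$.

Apply (3) to the candidates' trajectory laws, using the remaining demonstrations. The resulting mixture is the law of a history-dependent policy. By the chain rule, (1) is at most the divergence between trajectory laws. Hence
$$E[\mathcal E_b(\hat\pi)]\le\frac{2+2\log(2M)}n=O(\Gamma/n).$$

**(ii)** Use Laplace's rule at every two-action state and sum (2).

**(iii)** Let $\pi_1$ be the given expert, and put $\hat\pi=(1-\rho)\pi_1+\rho\cdot\mathrm{uniform}$. Write $\mu=\mu^{\pi_b}$. The triangle inequality gives
$$\sum_s\mu(s)\|\pi_b(\cdot|s)-\pi_1(\cdot|s)\|_1\le\|\mu-\mu^{\pi_1}\|_1+\sum_s|\mu(s)-\mu^{\pi_1}(s)|\le2\rho.$$
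So the $\mu$-average total variation between $\pi_b$ and $\hat\pi$ is at most $2\rho$.

For numbers $1\ge x>x'\ge\rho/2$,
$$x\log\frac x{x'}=(x-x')\log\frac x{x'}+x'\log\frac x{x'}\le(x-x')\Big(1+\log\frac2\rho\Big).$$
Thus each divergence in (1) is at most $1+\log(2/\rho)$ times the total variation. The discounted sum equals $1/(1-\gamma)$ times the $\mu$-average. ∎

### A.7 Proof of Theorem 3

For a trajectory $\zeta$, let $I(\zeta)$ be the set of $\nu\in\mathbb R$ for which all its actions are $Q_\nu$-optimal. Transitions are deterministic, so $\nu\in I(\zeta)$ exactly when the return of $\zeta$ equals $V_\nu(s_0)$. This return is an affine minorant of a convex function. Hence $I(\zeta)$ is a closed interval. For expert trajectories, it contains the $\nu^*$ of Lemma 3(ii).

The learner intersects the $n$ observed intervals to obtain $I$, and picks $\hat\nu$ in the relative interior of $I$. Let $\pi'$ take the $Q_{\hat\nu}$-optimal action where it is unique, and use Laplace's rule at ties. The output is
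$$\hat\pi=\frac n{n+1}\pi'+\frac1{n+1}\mathrm{uniform}.$$
For comparison, define $\tilde\pi$ like $\pi'$ but with $\nu^*$ in place of $\hat\nu$. By Lemma 3(ii) and (2), $E[\mathcal E_b(\tilde\pi)]\le1/(n+1)$.

Draw a fresh expert trajectory $\zeta$. Among $n+1$ intervals with a common point, at most two change the intersection when removed. By exchangeability, $I\subseteq I(\zeta)$ except with probability at most $2/(n+1)$.

Suppose $I\subseteq I(\zeta)$. Then each action of $\zeta$ is optimal at $\hat\nu$, and each $V_\nu(s_t)$ is affine on $I$. The function $Q_\nu(s_t,a)-V_\nu(s_t)$ is therefore convex and nonpositive on $I$. If it vanishes at $\hat\nu$, it vanishes on all of $I$. So a tie at $\hat\nu$ is also a tie at $\nu^*$. It follows that $\pi'(a_t|s_t)\ge\tilde\pi(a_t|s_t)$ for all $t$.

On this event, the per-step loss of $\hat\pi$ exceeds that of $\tilde\pi$ by at most $\log(1+1/n)\le1/n$. Otherwise it is at most $\log(2n+2)$. Hence
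$$E[\mathcal E_b(\hat\pi)]\le\frac1{n+1}+\frac1{1-\gamma}\Big(\frac1n+\frac{2\log(2n+2)}{n+1}\Big).$$
∎

### A.8 Proof of Theorem 4

Assumption 1 yields pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). That is, there are functions $F_k:\{0,1\}^\kappa\to\{0,1\}$, with keys $k\in\{0,1\}^\kappa$, computed by NAND circuits of size $\kappa^e$ for a constant $e\ge1$. For a uniform key, polynomial-size circuits distinguish $F_k$ from a random function only with negligible advantage.

**Construction.** Let $N=\kappa^g$ for a large constant integer $g$. Let $\mathcal N$ consist of the $2^\kappa$ points $(2i+1)/2^{\kappa+1}$. By the tent-map facts, the bits
$$k_i=(2^\kappa x_{i-1})_+-(2^\kappa x_{i-1}-1)_+,\qquad i=1,\dots,\kappa,$$
run through all keys exactly once on $\mathcal N$.

Since $\tau(x)=4x_+-2x-1$, Lemma 1 computes these bits with at most $3\kappa$ states. Since $\mathrm{NAND}(u,u')=1-(u+u'-1)_+$, a further $\kappa^e$ states compute $F_k(j)$. Use a separate copy for each $j\le N$, and take $\delta=1$ for all these states. Finally, add $q_j$ with $f=2F_k(j)-1$ and $\delta=1/N$. This is a questionnaire with $y_j=F_k(j)$.

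The number of states satisfies $N\le S\le N(\kappa^e+1)+3\kappa+1$. A path meets only one circuit copy, so it has at most $\kappa^e+3\kappa+1$ random pairs. For $g$ and then $\kappa$ large, this is at most $S^\xi$, and $N\ge S^{1-\xi}$.

All coefficients in (4) are integers. Each gate increases $1+\|f\|$ by at most a factor depending on $\gamma$, apart from the single scaling by $2^\kappa$. So all numbers have polynomially many bits, and the action gaps at the questions are at least $2^{-\mathrm{poly}(\kappa)}$. The tie removal of Appendix A.4 avoids at most $2^\kappa$ values per state, so it also needs only polynomially many bits.

**Hardness.** Use the budgets and the events $G_j$ of Appendix A.4, with $\nu$ uniform. Fix $j$ and condition on $G_j$, the initial states and the learner's random bits. All of these are independent of the key.

The learner is now a polynomial-size circuit applied to $(F_k(i))_{i\ne j}$. For a truly random function, it would give probability above $1/2$ to the correct action at $q_j$ at most half of the time. By pseudorandomness, it does so for $F_k$ with probability at most $0.6$, once $\kappa$ is large. Therefore
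$$E[\mathcal E_b(\hat\pi)]\ge p\cdot\frac12\cdot0.4\log2\ge\frac1{30}\min\Big\{\rho,\frac Nn\Big\}.$$
∎

### A.9 Proof of Proposition 1

Let $D_k=V_\nu(u_k)-V_\nu(v_k)$. The Bellman equations give
$$D_0=\tfrac12-\nu,\qquad D_k=\tfrac\gamma4|D_{k-1}|-\tfrac12(\gamma/8)^k.$$
Hence $D_k=\frac12(\gamma/8)^kx_k(\nu)$. The difference of the two action values at $u_k$ is $\frac\gamma2D_{k-1}$.

By the tent-map facts, every deterministic policy is optimal for some $\nu\in(0,1)$, with all action gaps at least $(\gamma/16)^N$. As in Appendix A.4, it is the expert for a regular budget.

A demonstration visits $u_k$ with probability at most $\frac1N\sum_{i\ge0}2^{-i}=2/N$. If no demonstration visits $u_k$, their likelihood does not depend on the action there, so that action remains a fair bit. The term $t=0$ of (1) gives the bound. ∎

### A.10 Proof of Proposition 2

**Upper bound.** By Appendix A.1, $L_b(\pi_{\omega;\theta})$ is $\frac1{1-\gamma}$-Lipschitz in each parameter. Cover $[-B,B]^2$ by a grid with spacing at most $1/n$ and at most $(2Bn+2)^2$ points. The best grid point loses at most $\frac2{(1-\gamma)n}$.

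From each demonstration, keep the pair at an independent time $t$, drawn with probability $(1-\gamma)\gamma^t$. These pairs are independent samples from $\mu^{\pi_b}$. Apply (3) to the laws $\mu^{\pi_b}(s)\pi_{\omega;\theta}(a|s)$ on the grid. The unknown state marginal cancels from the posterior weights, so the learner can form the mixture policy. Multiplying (3) by $1/(1-\gamma)$ gives the claim.

**Lower bound.** For the expert with multiplier $\nu$, take $(\theta,\omega)=(B,B\nu)$. The soft action values exceed $BQ_\nu$ by an amount in $[0,\frac{\log2}{1-\gamma}]$. By Appendix A.9, the gaps of $BQ_\nu$ are at least $B(\gamma/16)^N\ge\sqrt B$. Therefore
$$L_b(\pi_{\omega;\theta})\le\frac{2^{1/(1-\gamma)}}{1-\gamma}\,e^{-\sqrt B}.$$
The experts are deterministic, so $L_b=\mathcal E_b$. Proposition 1 gives $E[L_b(\hat\pi)]\ge\frac12\log2$ for $n\le N/4$. The difference exceeds $1/3$ for large $B$. ∎
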